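\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{conse}{Corollary}
\newtheorem{theor}{Theorem}
\newtheorem{remar}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\pf}[1]{\smallskip\noindent\underline{#1}\ }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\title{Pareto Sets over All Marking Policies in a Fluid Model of\\
AIMD Congestion Control with Equal Round Trip Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fluid model of $n$ long-lived AIMD connections with a common
round trip time, sharing a link whose bandwidth-delay product is $q$ packets.
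The router marks packets, and each mark reduces one window a round trip later.
We optimize the goodput and the mean queue over all marking policies. For the
standard static (ACK-clocked) link, we find the Pareto set in two settings. If
the router chooses which connection to mark, round robin is optimal for all
$n$ and $q$. If it chooses only when to mark, and $n\ll q\ll n^2$, the Pareto
set scaled by $\sqrt{\gamma q}$ converges to an explicit Gaussian curve. We
compute $\gamma$ for every decrease factor; for TCP Reno,
$\gamma\approx0.0838$. For a router of the second kind and all sufficiently
large $q/n$, the least sum of the mean queue and the capacity unused per round
trip has exact order $q/n+\sqrt q$. This last result also holds for the queue
equation studied by Avrachenkov, Ayesta and Piunovskiy. None of the lower
bounds assumes that the windows are fair, independent or stationary.
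\end{abstract}

\noindent{\bf Key-words:} TCP/IP modeling, router buffer sizing, impulse
control, multi-criteria optimization, mean-field limit.

\section{Introduction}

A TCP connection in Congestion Avoidance follows the AIMD (Additive Increase
Multiplicative Decrease) rule. Its window grows by one packet per round trip
and is multiplied by a factor $\beta<1$ when a congestion signal arrives. The
total load on a bottleneck therefore oscillates, and the oscillations cause
either a queue or an idle link. The router influences them through the signals
that it sends, and many AQM (Active Queue Management) schemes have been
designed for this purpose since RED \cite{FJ93}. We ask what the best possible
scheme can achieve.

The buffer sizing rules describe particular patterns of signals. Let $q$ be
the BDP (Bandwidth-Delay Product) in packets and $n$ the number of
connections. A single Reno connection needs a buffer of size $q$ \cite{VS94}.
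For independent windows, \cite{AKM04} obtained the size $q/\sqrt n$. In
\cite{SAM21} independence is replaced by assumptions on fairness and on the
number of connections that lose packets together, and buffer sizing under AQM
is proposed for future work. In \cite{L14} it is argued that $2q/(3n)$ is the
best case, assuming that all connections oscillate around their fair share.
Mean-field limits and queue fluctuations for prescribed marking functions are
studied in \cite{MR06,TL04}.

Avrachenkov, Ayesta and Piunovskiy \cite{AAP07} turned buffer sizing into an
optimization problem with two criteria, goodput and mean queue. They observed
that it is an impulse control problem with long-run average criteria, in which
a signal may depend on the sending rate as well as on the queue. They then
restricted the control to the size of a Drop Tail buffer, and computed the
Pareto set for synchronized connections. Impulse control of AIMD was developed
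further in \cite{AHPZ13,APZ18}, for $\alpha$-fair utilities and without a
queue. For a link without a buffer, \cite{ABTV06} showed that the throughput
does not depend on which connection is signalled when the capacity is reached.
To our knowledge, the optimal tradeoff between goodput and queue over all
policies has not been determined.

We treat two kinds of router. In Section~\ref{sec:aware} the router chooses
the recipient of each signal. For the static link of \cite{AKM04,SAM21}, we
solve this problem exactly for all $n$, $q$ and $\beta$. One end of the Pareto
set is the throughput formula of \cite{ABTV06}. The other end is an exact form
of the estimate in \cite{L14}, with no fairness assumption.

Sections~\ref{sec:blind}--\ref{sec:order} concern a flow-blind router, whose
signals fall on randomly chosen packets. The main result,
Theorem~\ref{th:main}, gives the limiting Pareto set for the static link when
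$n\ll q\ll n^2$, that is, when the average window is large but much smaller
than the number of connections. The scale of this set is $\sqrt{\gamma q}$,
which does not depend on $n$ and is of smaller order than $q/\sqrt n$. The
difficulty is that a policy might shape the distribution of the windows so as
to make the effect of its signals more predictable. We prove that no policy
which keeps the load close to the capacity can do so.
Theorem~\ref{th:order} gives the order of the optimum whenever $q/n$ is large
enough, both for the static link and for the queue equation of \cite{AAP07}.

The proofs are collected in the Appendix.

\section{Mathematical model}
\label{sec:model}

Let $\mu$ be the capacity in packets per second, $T$ the common two way
propagation delay, and $y$ the queue length. The factor $\beta\in(0,1)$ is
fixed throughout. Put
$$
q=\mu T,\qquad W=\frac qn,\qquad \kappa=\frac{2(1-\beta)}{1+\beta}.
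$$
Following \cite{AAP07,HBOL01}, we measure time in round trips:
$ds=dt/(T+y/\mu)$. The windows $v_1,\dots,v_n$ start from fixed positive
values and satisfy $dv_i/ds=1$ between reductions. Their sum is $V$. All paths
are right-continuous.

The router issues marks at times $0\le t_1\le t_2\le\dots$, finitely many in
each bounded interval. Mark $k$ has a {\em recipient} $I_k$, whose window is
multiplied by $\beta$ at time $t_k+1$. The resulting decrease $J_k$ is called
a {\em cut}. Simultaneous cuts are made in the order of their indices. Mark
$k$ is {\em pending} at time $s$ if $s-1<t_k\le s$. Marks are explicit
congestion notifications, and the buffer does not overflow.

Let $r$ be the capacity left unused per round trip. The {\em static link}
\cite{AKM04,SAM21}, which reflects ACK clocking, is given by
\begin{equation}\label{static}
y=(V-q)^+,\qquad r=(q-V)^+ .
\end{equation}
The {\em integrating link} \cite{AAP07,HBOL01} is given by
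\begin{equation}\label{integ}
\frac{dy}{ds}=V-q-y+r,\qquad r=(q-V)^+\mathbf 1\{y=0\}.
\end{equation}
Our $V$, $y$ and $q$ are $n$ times the variables $v$, $y$ and $q$ of
\cite{AAP07}.

For a process $X$, write $\av X_S=S^{-1}\int_0^S\E X(s)\,ds$ and
$\av X=\limsup_{S\to\infty}\av X_S$. Since $dt=(q+y)\,ds/\mu$, the two
criteria, averaged in real time, are
$$
L=\limsup_{S\to\infty}\frac{q\av r_S}{\av{q+y}_S},\qquad
Q=\limsup_{S\to\infty}\frac{\av{y(q+y)}_S}{\av{q+y}_S}.
$$
The average goodput is $\mu(1-L/q)$ and the mean queue is $Q$. We wish to
minimize both $L$ and $Q$, and we consider only policies with $Q<\infty$. The
definitions and the inequality $\av{y^2}_S\ge\av y_S^2$ give
\begin{equation}\label{compare}
\av y\le Q\le\av y+\av{y^2}/q,\qquad L\le\av r\le L(1+Q/q),\qquad L\le q.
\end{equation}

\begin{defin}
A {\em flow-aware} policy is an arbitrary, possibly random, sequence
$(t_k,I_k)$. A policy is {\em flow-blind} if $I_k$ is drawn from the law
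\begin{equation}\label{sampling}
\pi_k(i)=v_i(t_k)/V(t_k)
\end{equation}
by means of a fresh independent random variable, and the decision to mark at
time $s$ depends only on the windows up to time $s$, the times of the earlier
marks, and the router's own independent randomization.
\end{defin}

Thus a flow-blind router may know the entire past of every window, but it
learns the recipient of a mark only when the cut occurs. Every marking rule
based on the history of the queue and of the total rate belongs to this class.

Let $\F_s$ be generated by the mark times up to $s$ and by the recipients of
the cuts made up to $s$. Under a flow-blind policy, the recipients of the
pending marks have not yet affected any window or any decision. Hence,
{\em given $\F_s$, they are independent with laws} (\ref{sampling}). Together
with $\F_s$, they determine the windows on $[s,s+1]$. We define the forecast
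and its error by
$$
P(s)=\E[V(s+1)\mid\F_s],\qquad \xi(s)=V(s+1)-P(s).
$$

\section{Pareto set for flow-aware policies}
\label{sec:aware}

The {\em round-robin policy of period $d$} marks the connections in cyclic
order, one every $d/n$ round trips. The successive peaks of a window follow
the map $v\mapsto\beta v+d$, so the cuts tend to $d$ and each window has
limiting mean $d/\kappa$. Therefore $V$ approaches a sawtooth with extremes
$$
V_\pm=d\left(\frac n\kappa\pm\frac12\right).
$$

\begin{theor}\label{th:aware}
Let the link be static, $n\ge1$ and $q>0$.

(a) For every flow-aware policy there is a round-robin policy with
$V_-\le q\le V_+$ whose criteria satisfy $L_d\le L$ and $Q_d\le Q$. These
criteria are
$$
L_d=\frac{q(q-V_-)^2}{2dq+(V_+-q)^2},\qquad
Q_d=\frac{(V_+-q)^2(q+2V_+)}{3\,[\,2dq+(V_+-q)^2\,]}.
$$

(b) The least $B$ for which some policy has $L=0$ and
$\limsup_{s\to\infty}y(s)\le B$ almost surely is $2\kappa q/(2n-\kappa)$.
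For $\beta=1/2$ it equals $2q/(3n-1)$.
\end{theor}

At the end $V_+=q$ we have $Q_d=0$ and $L_d/q=1/(1+2n/\kappa)$, in agreement
with \cite{ABTV06}.

\section{Pareto set for flow-blind policies}
\label{sec:blind}

Define
\begin{equation}\label{gamma}
p_*=\frac2\pi\prod_{l\ge1}\left(\frac{1-\beta^{2l}}{1-\beta^{2l-1}}\right)^2,
\qquad \gamma=\kappa-\frac1{p_*},\qquad \sigma=\sqrt{\gamma q}.
\end{equation}
Lemma~\ref{l:f} shows that $\gamma>0$. Let $Z$ be a standard normal variable
and put $g(a)=\E(a+Z)^+$. In this section, limits are taken along an arbitrary
sequence of systems such that
\begin{equation}\label{regime}
q/n\to\infty,\qquad q/n^2\to0 .
\end{equation}
The policy and the initial windows may vary along the sequence.

\begin{defin}
The {\em forecast policy} with threshold $\theta$ and gain $\Lambda$ is the
flow-blind policy that issues marks with stochastic intensity
$\Lambda V(s-)\,(P(s-)-\theta)^+$.
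\end{defin}

Keeping a forecast at a fixed level is the idea behind base-stock inventory
control \cite{KS58} and minimum-variance control \cite{A70}.

\begin{theor}\label{th:main}
Let the link be static and assume (\ref{regime}).

(a) If flow-blind policies satisfy $L/\sigma\to\ell<\infty$ and
$Q/\sigma\to x<\infty$, then there is a real $a$ such that
$$
\ell\ge g(-a),\qquad x\ge g(a).
$$

(b) For every real $a$, the forecast policies with thresholds $q+a\sigma$ and
sufficiently large gains satisfy $L/\sigma\to g(-a)$ and $Q/\sigma\to g(a)$.
\end{theor}

The limiting Pareto set is therefore the curve
$\{(g(-a),g(a)):a\in\mathbb R\}$. Minimizing along this curve solves the
problem with a linear combination of the criteria, as formulated in
\cite{AAP07}.

\begin{conse}
Fix $c_1,c_2>0$ and define $a$ by $\Pr(Z\le a)=c_1/(c_1+c_2)$. Under the
assumptions of Theorem~\ref{th:main},
$$
\inf_{\text{\rm flow-blind}}(c_1L+c_2Q)\sim
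(c_1+c_2)\,e^{-a^2/2}\sqrt{\frac{\gamma q}{2\pi}} .
$$
\end{conse}

The theorem rests on two propositions, neither of which depends on the link
model. The first describes the forecast policy in a finite system.

\begin{proposition}\label{p:policy}
Let $\theta>n$ and $\delta>0$.

(a) For all sufficiently large $\Lambda$, the forecast policy satisfies
$$
\av{(\theta-P)^+}\le\frac{\kappa\theta}n+\delta,\qquad
\av{((P-\theta)^+)^2}\le\delta,\qquad
\av{\xi^2}\le\kappa\theta+\delta .
$$

(b) Almost surely, its intensity can be computed from the initial windows, the
times of the earlier marks, and the past of $V$.
\end{proposition}

Since $V$ is the total sending rate multiplied by $T+y/\mu$, the forecast
policy needs no per-connection measurements after the start.

To state the second proposition, let $\epsilon_0,\epsilon_1,\dots$ be
independent exponential variables of mean one. Let $\rho$ be the density of
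\begin{equation}\label{X}
X=\Big(\frac2{p_*}\sum_{k\ge0}\beta^{2k}\epsilon_k\Big)^{1/2},
\qquad\mbox{and put}\qquad f_*(w)=\rho(w)/w .
\end{equation}
This $f_*$ is the known stationary density of an AIMD window under a small
constant loss probability, scaled to have mean one. The product in
(\ref{gamma}) is also known from that setting \cite{DGR02,GRZ04}.

Let $\nu(s)$ be the empirical law of the numbers $v_i(s)/W$. Put
$V_h(s)=h^{-1}\int_s^{s+h}V(u)\,du$ and
$\tilde\xi(s)=V_1(s)-\E[V_1(s)\mid\F_s]$. We write $\dist$ for the Kantorovich
distance between two laws, that is, the supremum of the difference of their
integrals over $1$-Lipschitz functions.

\begin{proposition}\label{p:clt}
Assume (\ref{regime}). For any flow-blind policies with $\av{|V-q|}=o(n)$,
$$
\av{\dist(\nu,f_*)}\to0,\qquad
\big\langle\dist\big(\Law(\xi(s)/\sigma\mid\F_s),\Law(Z)\big)\big\rangle\to0 .
$$
The second limit also holds with $\sqrt3\,\tilde\xi$ in place of $\xi$.
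\end{proposition}

\begin{remar}
When $V$ stays near $q$, the squares of the cuts add up on average to about
$\kappa q$ per round trip, whatever the policy. The router can foresee the
part $q/p_*$ of this sum, because it knows how many marks it has issued. The
remainder $\gamma q$ comes from not knowing their recipients.
\end{remar}

\begin{example}
For $\beta=1/2$ we have $\kappa=2/3$, $p_*\approx1.7157$ and
$\gamma\approx0.0838$. A $10$\,Gbps link with $T=120$\,ms and $1500$-byte
packets has $q=10^5$ and $\sigma\approx92$. At $a=1$, the limiting formulae
give a mean queue of about $99$ packets and a utilization of $99.992\%$. For
$n=2500$, the rule $q/\sqrt n$ prescribes a buffer of $2000$ packets, while a
flow-aware router needs $27$. The flow-blind figures are only indicative,
since Theorem~\ref{th:main} gives no rate of convergence.
\end{example}

\section{Order of the optimum for both link models}
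\label{sec:order}

The next theorem places no upper bound on $q/n^2$, and it includes the queue
equation of \cite{AAP07}.

\begin{theor}\label{th:order}
There are constants $c>0$ and $W_0$, depending only on $\beta$, such that for
either link model, all $n\ge1$ and all $q\ge W_0n$,
$$
c\left(\frac qn+\sqrt q\right)\le\inf_{\text{\rm flow-blind}}(L+Q)
\le\frac{\kappa q}n+\sqrt{\kappa q}+\kappa .
$$
The upper bound holds for all $q>n$.
\end{theor}

The term $q/n$ is the size of one cut, and $\sqrt q$ is the uncertainty
accumulated during one feedback delay. Both are of smaller order than
$q/\sqrt n$ when $n$ and $q/n$ tend to infinity.

\section{Conclusions}

We have optimized goodput and delay over all marking policies in a fluid model
with equal round trip times. For the static link, the flow-aware Pareto set is
attained by round robin. The flow-blind Pareto set is asymptotically a
Gaussian curve of scale $\sqrt{\gamma q}$ when $n\ll q\ll n^2$. For the
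integrating link, and for $q$ of order $n^2$ or larger, we have found only the
order of the flow-blind optimum. Its exact value in these cases remains open.
Unequal round trip times and packet-level bursts are outside the model.

\section*{Appendix}

\noindent{\bf Balance equations.}

Part (a) of the first lemma is the conservation law that explains the
throughput invariance found in \cite{ABTV06}. We also use the Efron--Stein
inequality in the following form \cite[Theorem~3.1]{BLM13}. If $F$ is a
square-integrable function of finitely many independent variables, and $F_k$
does not depend on the $k$-th variable, then $\Var F\le\sum_k\E(F-F_k)^2$.

\begin{lemma}\label{l:balance}
(a) For every policy,
$$
\sum_{t_k+1\le S}J_k^2=\kappa\int_0^SV\,ds
+\frac\kappa2\sum_i\big(v_i(0)^2-v_i(S)^2\big).
$$
(b) Deleting mark $k$, with all other times and recipients fixed, raises $V$
at any given time by an amount in $[0,J_k]$.

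\noindent(c) For a flow-blind policy, $\E[\xi(s)^2\mid\F_s]$ and
$\E[\tilde\xi(s)^2\mid\F_s]$ are at most
$\E[\sum_{s-1<t_k\le s}J_k^2\mid\F_s]$.
\end{lemma}

\pf{Proof.} The sum $\sum_iv_i^2$ grows at rate $2V$. A cut $J=(1-\beta)v$
lowers it by $(1-\beta^2)v^2=2J^2/\kappa$. This gives (a). The deletion in (b)
raises one window by $J_k$ at time $t_k+1$, and each later cut of that window
multiplies the difference by $\beta$. Part (c) follows from (b) and the
Efron--Stein inequality, applied conditionally on $\F_s$. \qed

Let $U$ be uniform on $[-\frac12,\frac12]$ and put $V^m=m(1+\kappa U/n)$. Its
law is the limiting time-average law of $V$ under round robin with period
$\kappa m/n$.

\begin{lemma}\label{l:convex}
For either link and any policy with $Q<\infty$, there are horizons
$S_j\to\infty$ along which the time-average law of $V$ converges, together
with its mean, to the law of a variable $V_\infty$ with the following
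property. If $m=\E V_\infty$, then $\E h(V_\infty)\ge\E h(V^m)$ for every
convex Lipschitz function $h$.
\end{lemma}

\pf{Proof.} Finiteness of $Q$ implies $\av{y^2}<\infty$. For the static link,
$V\le q+y$. For the integrating link,
$$
V(s)\le n+\int_{s-1}^sV\le n+q+y(s)+\int_{s-1}^sy .
$$
Thus $\av{V^2}<\infty$ in both cases. We can therefore choose $S_j\to\infty$
such that $\E V(S_j)^2$ is bounded and the time-average laws converge with
their means.

Let $H'=h$, and let $z_k$ be the midpoint of the jump of $V$ at cut $k$. Adding
up the changes of $H(V)$ gives
\begin{equation}\label{level}
n\int_0^Sh(V)\,ds=H(V(S))-H(V(0))
+\sum_{t_k+1\le S}J_k\int_{-1/2}^{1/2}h(z_k+uJ_k)\,du .
\end{equation}
The boundary terms have bounded expectations along $S_j$. Consider the measure
$$
(nS_j)^{-1}\,\E\sum_{t_k+1\le S_j}J_k\,\delta_{(z_k,J_k)} .
$$
By (\ref{level}) with $h=1$, its mass tends to $1$. By (\ref{level}) with
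$h(z)=z$, the integral of $z$ tends to $m$. By Lemma~\ref{l:balance}(a), the
integral of $J$ tends to $\kappa m/n$. The last integral in (\ref{level}) is a
convex function of $(z_k,J_k)$, so Jensen's inequality completes the proof.
\qed

\pf{Proof of Theorem~\ref{th:aware}.} (a) Put $M=\max(V_\infty,q)$. Passing to
the limit along $S_j$, with Fatou's lemma for the second moment, we get
$$
L\ge q(1-m/\E M),\qquad Q+q\ge\E M^2/\E M .
$$
If $m=0$, then $L=q$ and round robin with $V_+=q$ suffices. Let $m>0$. By
Lemma~\ref{l:convex}, $\E\max(V^m,q)\le\E M$. Hence there is $q'\ge q$ such
that $M'=\max(V^m,q')$ has mean $\E M$.

For $z\ge q'$, the lemma gives $\E(M'-z)^+\le\E(M-z)^+$. For $z<q'$ the same
inequality holds, because its left side equals $\E M-z$. Integration over
$z\ge0$ yields $\E M'^2\le\E M^2$.

Take the round-robin policy with mean total window $\lambda m$, where
$\lambda=q/q'\le1$. Since $\max(\lambda V^m,q)=\lambda M'$, it has
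$$
L_d=q(1-m/\E M')\le L,\qquad Q_d+q=\lambda\,\E M'^2/\E M'\le Q+q .
$$
If $V_+<q$, increasing $d$ until $V_+=q$ lowers $L_d$ and keeps $Q_d=0$. If
$V_->q$, decreasing $d$ until $V_-=q$ lowers $Q_d$ and keeps $L_d=0$. The
stated formulae follow by integrating over the uniform law on $[V_-,V_+]$.

(b) Here $q\le V_\infty\le q+B$. Apply Lemma~\ref{l:convex} to $(q-z)^+$ and
to $(z-q-B)^+$. It shows that $[V_-,V_+]\subset[q,q+B]$ for $d=\kappa m/n$.
Thus $B\ge d\ge q/(n/\kappa-1/2)$. Round robin with $V_-=q$ attains this
value. \qed

\begin{lemma}\label{l:smooth}
For either link, any policy with $Q<\infty$, and $0<h\le1$,
$$
\av{|V_h-q|}\le\frac{6(L+Q)}h,\qquad
\frac{\kappa W}8\le\av{|V-q|}\le nh+\frac{6(L+Q)}h .
$$
\end{lemma}

\pf{Proof.} Both (\ref{static}) and (\ref{integ}) imply
$$
h\,|V_h(s)-q|\le y(s)+y(s+h)+\int_s^{s+h}(y+r).
$$
By (\ref{compare}), $\av{y+r}\le2(L+Q)$, which proves the first bound. Next,
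$V_h\le V+nh/2$, so $|V-V_h|\le nh+V-V_h$. Also
$\int_0^S(V-V_h)\le\int_0^hV$. Thus $\av{|V-V_h|}\le nh$, which proves the
upper bound on $\av{|V-q|}$. Finally, Lemma~\ref{l:convex} gives
$$
\av{|V-q|}\ge\E|V^m-q|\ge\max\{|m-q|,\ \kappa m/(4n)\}\ge\kappa W/8 .
$$
\qed

\noindent{\bf The forecast policy.}

\pf{Proof of Proposition~\ref{p:policy}.} On bounded time intervals the
windows, and hence the intensity, are bounded by constants. The policy can thus
be constructed by thinning a Poisson process. Almost surely no two marks or
cuts coincide.

(a) Put $D=\theta-P$ and $D^-=\max(-D,0)$. The process $D$ changes in three
ways.

Between marks and cuts, $dD/ds=-n$.

At time $s=t_k+1$ the recipient $I_k$ is revealed, and $D$ makes a jump of
conditional mean zero. By Lemma~\ref{l:balance}(b), $V(s+1)$ is a quantity
that does not depend on $I_k$, minus a quantity in $[0,J_k]$. Hence the
conditional second moment of this jump is at most that of $J_k$.

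At time $s=t_k$, the process $D$ increases by $j=\E[J_k\mid\F_s]$. Let $e_i$
be the forecast of $v_i(s+1)$ just before this mark. Then
$\sum_ie_i=P(s-)>\theta$ and $v_i(s)\ge e_i-1$, so
$$
V(s)\,j=(1-\beta)\sum_iv_i(s)e_i\ge(1-\beta)\sum_i(e_i^2-e_i)
\ge(1-\beta)\,\theta\,(\theta/n-1).
$$

Put $\Lambda'=\Lambda(1-\beta)\theta(\theta/n-1)>0$. Adding up the expected
changes of $D^2$, we obtain
$$
0\le\E D(S)^2\le D(0)^2-2nS\av D_S-2\Lambda'S\av{(D^-)^2}_S
+2\,\E\sum_{t_k\le S}J_k^2 .
$$
Since $\E V(s+1)=\theta-\E D(s)$, Lemma~\ref{l:balance}(a) gives
\begin{equation}\label{squares}
\E\sum_{t_k\le S}J_k^2\le\kappa S\,(\theta-\av D_S)+O(1),\qquad S\to\infty.
\end{equation}
Combine these two bounds with
$(n+\kappa)D^-\le\Lambda'(D^-)^2/2+(n+\kappa)^2/(2\Lambda')$. The result is
$$
(n+\kappa)\av{D^+}_S+\frac{\Lambda'}2\av{(D^-)^2}_S
\le\kappa\theta+\frac{(n+\kappa)^2}{2\Lambda'}+O(1/S).
$$
For large $\Lambda$ this proves the first two assertions. Each mark is pending
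for one unit of time. So Lemma~\ref{l:balance}(c) and (\ref{squares}) give
$\av{\xi^2}\le\kappa(\theta+\av{D^-})$, which proves the third.

(b) A window that has been cut at times $s_1<\dots<s_N\le s$ equals
$$
\beta^Nv_i(0)+s-(1-\beta)\sum_{l=1}^N\beta^{N-l}s_l .
$$
Every cut time has a nonzero coefficient here, and the term $s$ cancels in the
difference of two windows. There are countably many ways to assign finitely
many Poisson points to the connections. Hence, almost surely, two windows are
equal only if they started equal and neither has been cut. Such connections
are interchangeable. A drop $J$ of $V$ therefore identifies its recipient as
the connection with window $J/(1-\beta)$. By induction on the cuts, all window
histories are recovered up to relabelling, and they determine $P$. \qed

\noindent{\bf The stationary density.}

For completeness we derive the facts about $f_*$ that we need. The identities
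in the next lemma are known \cite{DGR02,GRZ04}. Put $b=\ln(1/\beta)$ and
$Y=(1-\beta)X$. Below, $c$ and $C$ denote positive constants that depend only
on $\beta$.

\begin{lemma}\label{l:f}
The function $f_*$ is a positive $C^1$ probability density on $(0,\infty)$
with mean one, and
\begin{equation}\label{fixed}
f_*(w)=p_*\int_w^{w/\beta}\rho(x)\,dx .
\end{equation}
Moreover,
$$
\E Y=\frac1{p_*},\qquad \E Y^2=\frac\kappa{p_*},\qquad
\gamma=p_*\Var Y>0,\qquad \frac1\kappa<p_*\le\frac1{1-\beta}.
$$
For $w\ge1$ we have $c\le e^{p_*w^2/2}f_*(w)\le C$. As $w\to0$,
\begin{equation}\label{lowzero}
\ln f_*(w)\ge-\frac{4}{3b}\ln^2w-O(|\ln w|).
\end{equation}
\end{lemma}

\pf{Proof.} For the moment, replace $p_*$ in (\ref{X}) by the unique $p$ for
which $\E X^{-1}=1$. Then $f_*$ is a probability density with mean one. The
variable $X^2$ has the law of $\beta^2X^2+2\epsilon/p$, where $\epsilon$ is an
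independent exponential. Computing the density and the distribution function
from this relation gives
$$
f_*(w)=p\,\E\big[e^{-p(w^2-\beta^2X^2)/2};\ \beta X\le w\big]
=p\,\Pr(w<X\le w/\beta).
$$
This proves (\ref{fixed}) with $p$ in place of $p_*$, as well as positivity
and smoothness. It also proves the bounds for $w\ge1$, because
$\E e^{p\beta^2X^2/2}=\prod_{k\ge1}(1-\beta^{2k})^{-1}<\infty$.

Multiply (\ref{fixed}) by $kw^{k-1}$ and integrate. The moments of $f_*$
satisfy
$$
k\,m_{k-1}=p(1-\beta^k)\,m_{k+1},\qquad m_0=m_1=1 .
$$
The ratios $m_{k+1}/m_k$ are nondecreasing, so they are asymptotic to
$\sqrt{k/p}$. On the other hand,
$$
\frac{m_{2j+1}}{m_{2j}}=\prod_{l=1}^j\frac{2l}{2l-1}\cdot
\frac{1-\beta^{2l-1}}{1-\beta^{2l}} ,
$$
and $\prod_{l\le j}2l/(2l-1)\sim\sqrt{\pi j}$. Hence $p=p_*$. The cases
$k=1,2$ of the recursion give the moments of $Y$. The bounds on $p_*$ follow
from $\Var Y>0$ and $m_2\ge1$.

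Finally, let $\underline f(w)=\min_{[w,1]}f_*$. Restrict the integral in
(\ref{fixed}) to $x\ge we^{3b/4}$. This gives
$\underline f(w)\ge cw^2\underline f(we^{3b/4})$ for small $w$, and iteration
yields (\ref{lowzero}). \qed

\noindent{\bf The mean-field equation at constant load.}

\begin{lemma}\label{l:rigid}
Let $(\nu_t)_{t\in\mathbb R}$ be a stationary random process of probability
measures on $[0,\infty)$, with weakly continuous paths and with mean one for
all $t$. Suppose that almost surely there is a bounded measurable $p(t)\ge0$
such that, in integrated form,
\begin{equation}\label{mf}
\frac d{dt}\int\varphi\,d\nu_t=
\int\Big[\varphi'(w)+p(t)\,w\big(\varphi(\beta w)-\varphi(w)\big)\Big]\nu_t(dw)
\end{equation}
for all $\varphi\in C^1[0,\infty)$ with compactly supported derivative. Then,
almost surely, $\nu_t$ has density $f_*$ for all $t$.
\end{lemma}

\pf{Proof.} {\em Range of $p$.} Let $m_k(t)$ be the moments of $\nu_t$. Let
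$\varphi'$ increase to $1$, and then to $2w$. By monotone convergence,
(\ref{mf}) extends to $\varphi=w$ and $\varphi=w^2$. The first choice gives
$(1-\beta)\,p\,m_2=1$ almost everywhere, so $m_2$ is finite almost everywhere.
The second shows that $m_2$ is locally absolutely continuous. Since
$m_3\ge m_2^2$, it also gives
$$
m_2'=2-(1-\beta^2)\,p\,m_3\le2-(1+\beta)\,m_2 .
$$
Integrate from $t'$ to $t$, let $t'\to-\infty$, and use stationarity. We get
$1\le m_2\le2/(1+\beta)$, that is,
\begin{equation}\label{prange}
1/\kappa\le p(t)\le1/(1-\beta)\qquad\mbox{almost everywhere.}
\end{equation}

{\em Tails.} Let $F(t,w)=\nu_t([0,w])$, which is zero for $w<0$. Test
(\ref{mf}) against smooth steps that move at unit speed, and let the steps
tend to indicators. This shows that $F$ is absolutely continuous along every
line $w-t={\rm const}$, with
\begin{equation}\label{char}
(\partial_t+\partial_w)F=p(t)\int_{(w,w/\beta]}x\,\nu_t(dx).
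\end{equation}
Put $N_-(w)=\sup_tF(t,w)$ and $N_+(w)=\sup_t(1-F(t,w))$. Integration of
(\ref{char}) from $w=0$ gives $N_-(w)\le Cw^2N_-(w/\beta)$. By iteration,
\begin{equation}\label{tail0}
\ln N_-(w)\le-b^{-1}\ln^2w+O(|\ln w|),\qquad w\to0 .
\end{equation}
The right side of (\ref{char}) is at least
$(w/\kappa)\big(1-F(t,w)-N_+(w/\beta)\big)$. Therefore
$$
N_+(w)\le e^{-w^2/(2\kappa)}
+\int_0^w\frac u\kappa\,e^{-(w^2-u^2)/(2\kappa)}N_+(u/\beta)\,du .
$$
In other words, if $N_+$ is bounded by the tail of a random variable $\zeta$,
then it is bounded by the tail of $(\beta^2\zeta^2+2\kappa\epsilon)^{1/2}$,
with $\epsilon$ an independent exponential. Start from
$N_+(w)\le\min(1,1/w)$ and iterate. We obtain
\begin{equation}\label{tailinf}
N_+(w)\le\Pr\Big(2\kappa\sum_{k\ge0}\beta^{2k}\epsilon_k\ge w^2\Big)
\le Ce^{-w^2/(2\kappa)} .
\end{equation}
The distribution function $F_*$ of $f_*$ solves (\ref{char}) with $p=p_*$, so
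it obeys the same bounds. By (\ref{fixed}), the bound (\ref{tail0}) holds for
$f_*$ as well.

{\em A Lyapunov function.} Put $G=F-F_*$, $\psi=G/f_*$, and
$$
\mathcal E(t)=\frac12\int_0^\infty\frac{G^2}{f_*}\,dw,\qquad
A^2=\int_0^\infty\psi(w)^2\rho(w)\,dw,\qquad
B^2=\int_0^\infty\psi(\beta w)^2\rho(w)\,dw .
$$
These integrands, and those below, have integrable deterministic majorants
that do not depend on $t$. At infinity this follows from (\ref{tailinf}),
Lemma~\ref{l:f} and $2/\kappa>p_*$. At zero it follows from (\ref{lowzero})
and (\ref{tail0}). The worst term there is $G(w)^2f_*(w/\beta)/f_*(w)^2$,
whose logarithm is at most $-(3-8/3)b^{-1}\ln^2w+O(|\ln w|)$. Also
$G^2/f_*\to0$ as $w\to0$. We may therefore differentiate $G^2/(2f_*)$ along
the lines $w-t={\rm const}$ and apply Fubini's theorem.

By (\ref{fixed}), (\ref{char}) and integration by parts,
$$
(\partial_t+\partial_w)G=
p\Big[\frac w\beta\,G\Big(\frac w\beta\Big)-wG(w)-\int_w^{w/\beta}G\Big]
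+\Big(\frac p{p_*}-1\Big)f_* .
$$
The last term contributes nothing to $\mathcal E'$, because equality of the
means gives $\int\psi f_*=\int G=0$. From (\ref{fixed}) we have
$\int\psi^2f_*'=p_*(B^2-A^2)$. Hence
\begin{equation}\label{energy}
\mathcal E'=p\Big[\beta\int\psi(w)\psi(\beta w)\rho(w)\,dw-A^2-\mathcal I\Big]
-\frac{p_*}2(B^2-A^2),
\end{equation}
where
$$
\mathcal I=\iint_{z<x<z/\beta}\psi(z)\psi(x)f_*(x)\,dx\,dz .
$$
The first integral in (\ref{energy}) is at most $AB$. To estimate
$\mathcal I$, split (\ref{fixed}) as
$$
f_*(x)=p_*\int_x^{z/\beta}\rho+p_*\int_{z/\beta}^{x/\beta}\rho .
$$
The contribution of the first summand to $\mathcal I$ is
$$
\frac{p_*}2\int_0^\infty\rho(u)\Big(\int_{\beta u}^u\psi\Big)^2du\ge0 .
$$
By (\ref{fixed}), the second summand is at most $f_*(x)$ and at most
$f_*(z/\beta)$, and hence at most their geometric mean. Over the region
$z<x<z/\beta$,
$$
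\iint\psi(x)^2f_*(x)=(1-\beta)A^2,\qquad
\iint\psi(z)^2f_*(z/\beta)=\beta(1-\beta)B^2 .
$$
The Cauchy--Schwarz inequality now gives
$\mathcal I\ge-(1-\beta)\sqrt\beta\,AB$. With $\eta=p_*/p$ and
$\alpha=\beta+(1-\beta)\sqrt\beta$, we arrive at
\begin{equation}\label{form}
\mathcal E'\le-\frac p2\big[(2-\eta)A^2-2\alpha AB+\eta B^2\big].
\end{equation}
Both $p$ and $p_*$ lie in the interval (\ref{prange}), so
$|\eta-1|\le(1-\beta)/(1+\beta)$. Consequently
$$
\sqrt{\eta(2-\eta)}-\alpha\ge\frac{2\sqrt\beta}{1+\beta}-\alpha
=\frac{\sqrt\beta\,(1-\beta^{1/2})(1-\beta^{3/2})}{1+\beta}>0 .
$$
The quadratic form in (\ref{form}) is thus uniformly positive definite, and
$\mathcal E'\le-cA^2$. By stationarity,
$\E\mathcal E(t)=\E\mathcal E(0)<\infty$. Therefore $A=0$ for almost all $t$,
and weak continuity completes the proof. \qed

\noindent{\bf Limit theorem for arbitrary flow-blind policies.}

\pf{Proof of Proposition~\ref{p:clt}.} For each system choose a horizon
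$S\ge\max\{q,\sum_iv_i(0)^2\}$ such that
$\av{|V-q|}_{S'}\le\av{|V-q|}+1$ for all $S'\ge S$. All large $S$ qualify, so
it is enough to prove the assertions with $\av\cdot_S$ in place of $\av\cdot$,
for every such choice.

Let $\tau$ be uniform on $[0,S]$ and independent of everything else.
Conditioning on $\F_\tau$ includes conditioning on $\tau$. The symbols $O_P$
and $o_P$ denote orders in probability. For a fixed $\Theta\ge1$, put
$\mathcal T=[\tau-\Theta W,\tau+\Theta W]$. Since $W/S\to0$, this interval
lies in $[0,S]$ with probability tending to one. Likewise, a shift of $\tau$
by $O(W)$ changes its law by $o(1)$ in total variation.

Let $K$ be the number of marks pending at $\tau$, and let $\sum'$ denote a sum
over these marks. Lemma~\ref{l:balance}(a) gives
\begin{equation}\label{second}
\E\sum\nolimits'J_k^2\le(\kappa+o(1))\,q .
\end{equation}

{\em Step 1: the total window.} The function $V(s)-ns$ is nonincreasing. If
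$|V(s)-q|=h$, it follows that $|V-q|\ge h/2$ for a time $h/(2n)$ on one side
of $s$. For $|s-\tau|\le a$, the integral of $|V-q|$ over
$[\tau-2a,\tau+2a]$ is therefore at least $(h/2)\min\{a,h/(2n)\}$. For $a=1$
and for $a=\Theta W$, this integral is $o_P(an)$. Hence
\begin{equation}\label{sup}
\sup_{|s-\tau|\le1}|V(s)-q|=o_P(n),\qquad
\sup_{s\in\mathcal T}|V(s)-q|=o_P(q).
\end{equation}

{\em Step 2: large windows carry little load.} By (\ref{sup}),
$\sum'J_k=n+o_P(n)$. Since $(\sum'J_k)^2\le K\sum'J_k^2$, the bound
(\ref{second}) gives
\begin{equation}\label{Klow}
n/(KW)=O_P(1).
\end{equation}
In particular, $K\to\infty$ in probability.

Let $R\ge2$, and suppose that $V\le2q$ on $[\tau-1,\tau]$. If $v_i(\tau)>RW$,
then $\pi_k(i)\ge1/(2n)$ for each pending mark. So connection $i$ receives a
pending mark with conditional probability at least $1-e^{-K/(2n)}$. Its first
cut after $\tau$ is at least $(1-\beta)v_i(\tau)$. Thus
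$$
\E\Big[\sum\nolimits'J_k^2\,\Big|\,\F_\tau\Big]\ge
(1-\beta)^2\big(1-e^{-K/(2n)}\big)\,RW\sum_{i:\,v_i(\tau)>RW}v_i(\tau).
$$
By (\ref{second}) and (\ref{Klow}), the last sum is at most $O_P(q)/R$, where
the $O_P$ term does not depend on $R$. The same holds at time $\tau-\Theta W$.

The quantity $\sum_i(v_i-RW)^+$ grows at rate at most $V/(RW)$ and has no
upward jumps. It therefore stays below $O_P(q)/R$ on $\mathcal T$. Since
$v\le2(v-RW)$ for $v>2RW$, we conclude that, uniformly in $R\ge4$,
\begin{equation}\label{ui}
\sup_{s\in\mathcal T}\ \sum_{i:\,v_i(s)>RW}v_i(s)\le O_P(q)/R .
\end{equation}

{\em Step 3: the marks are spread out.} Fix $0<\delta\le(1-\beta)/24$, and fix
an interval of length $\delta W$ in a given position within $\mathcal T$. By
(\ref{sup}), the following event has probability tending to one: $V\ge3q/4$ on
$\mathcal T$, and the cuts made in this interval and in the next round trip
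total at most $2\delta q$. We argue on this event.

Call a connection {\em touched} once it has received a mark issued in the
interval. If its window is $x$ when it is first touched, its cuts during the
next round trip total at least $(1-\beta)x$. The sum of these values $x$ is
therefore at most $2\delta q/(1-\beta)$. Throughout the interval, the touched
connections hold a total window of at most
$2\delta q/(1-\beta)+\delta q\le q/8$.

Call a mark {\em successful} if it goes to an untouched connection with window
at least $W/4$. There are at most $8\delta n/(1-\beta)$ successful marks. The
windows below $W/4$ total at most $q/4$. Hence each mark has conditional
success probability at least $1/2$, given its time and all earlier recipients.

Put $N=\lceil32\delta n/(1-\beta)\rceil$. If the interval contains $N$ marks,
the martingale formed by their centered success indicators is at most $-N/4$
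after $N$ steps. By Chebyshev's inequality this has probability $O(1/N)$. We
have shown that, with probability tending to one, the interval contains at
most $C\delta n$ marks.

Cover $\mathcal T$ by finitely many such intervals, and then let $\delta\to0$.
Two conclusions follow. First, consider the number of marks divided by $n$, as
a function of $t=(s-\tau)/W$ that vanishes at $t=0$. These processes are
tight, and their limits are $C$-Lipschitz. Second, the largest number $K^*$ of
marks pending simultaneously in $\mathcal T$ is $o_P(n)$.

For a mark issued in $\mathcal T$, the law $\pi_k$ gives any set of at most
$K^*$ connections a probability of at most
$\big(K^*RW+O_P(q)/R\big)/V(t_k)$, by (\ref{ui}). Since $R$ is arbitrary,
\begin{equation}\label{collision}
\max_{t_k\in\mathcal T}\ \max_{|\mathcal J|\le K^*}\pi_k(\mathcal J)=o_P(1).
\end{equation}

{\em Step 4: the law of the windows.} By (\ref{collision}), only $o_P(n)$ of
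the $O_P(n)$ marks in $\mathcal T$ go to a connection that already has a
pending mark. For every other mark, the window just before the cut is
$v_{I_k}(t_k)+1$.

Take a test function $\varphi$ as in Lemma~\ref{l:rigid}. Put
$\Delta\varphi(w)=\varphi(\beta w)-\varphi(w)$, which is Lipschitz with
compact support. Uniformly over $s'<s$ in $\mathcal T$,
$$
\int\varphi\,d\nu(s)-\int\varphi\,d\nu(s')
=\frac1W\int_{s'}^s\!\int\varphi'\,d\nu(u)\,du
+\frac1n\sum_{s'<t_k\le s}\Delta\varphi\Big(\frac{v_{I_k}(t_k)}W\Big)+o_P(1).
$$
Given $t_k$ and all earlier recipients, the $k$-th summand has mean
$$
\frac q{V(t_k)}\int w\,\Delta\varphi(w)\,\nu(t_k)(dw).
$$
Replacing the summands by these means changes the sum by a martingale with
$O_P(n)$ bounded increments. After division by $n$, this change is uniformly
$o_P(1)$.

Together with (\ref{sup}) and Step 3, this shows that the processes
$t\mapsto\nu(\tau+tW)$ are tight on every bounded interval and have continuous
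limits. Take a subsequential limit on $\mathbb R$, jointly with the scaled
number of marks. It solves (\ref{mf}), where $p$ is the derivative of the
limiting number of marks. It has mean one by (\ref{sup}) and (\ref{ui}). It is
stationary because shifts of $\tau$ by $O(W)$ are negligible.

By Lemma~\ref{l:rigid}, $\nu(\tau)\to f_*$ weakly in probability. Since
$V(\tau)/q\to1$ in $L^1$ and $\dist(\nu,f_*)\le1+V/q$, the first assertion of
the proposition follows.

{\em Step 5: the marks of one round trip.} For each mark pending at $\tau$,
(\ref{sup}) gives $\sum_i|v_i(t_k)-v_i(\tau)|\le2n+o_P(n)=o_P(q)$, uniformly
in $k$. Thus $\pi_k$ is within $o_P(1)$ in total variation of the law
$v_i(\tau)/V(\tau)$. Put
$$
Y_k=(1-\beta)\,v_{I_k}(\tau)/W .
$$
Given $\F_\tau$, these variables are independent. By Step 4, their conditional
laws converge weakly to the law of $Y$, in probability and uniformly in $k$.

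Let $K'$ be the number of pending marks that share a recipient with another
pending mark. By (\ref{collision}), $\E[K'\mid\F_\tau]=o_P(K)$. Every other
pending mark satisfies $0\le J_k-WY_k\le1$. The law of large numbers gives
\begin{equation}\label{lln}
K^{-1}\sum\nolimits'\varphi(J_k/W)\to\E\varphi(Y)
\end{equation}
in probability, for every bounded Lipschitz $\varphi$. Take
$\varphi(x)=\min(x,R)$. By (\ref{second}),
$\sum'(J_k-RW)^+\le O_P(n)/R$, and so
$$
n+o_P(n)=\sum\nolimits'J_k=KW\big(\E\min(Y,R)+o_P(1)\big)+O_P(n)/R .
$$
Letting $R\to\infty$, we obtain $KW/n\to1/\E Y=p_*$ in probability.

For fixed $0<u\le1$, let $K_u$ be the number of cuts in $(\tau,\tau+u]$. Their
sum is $un+o_P(n)$, so (\ref{Klow}) holds for $K_u$, and $K'=o_P(K_u)$.
Repeating the argument gives
\begin{equation}\label{count}
K_uW/n\to u\,p_*\qquad\mbox{in probability.}
\end{equation}

{\em Step 6: large cuts carry little variance.} By (\ref{lln}) and
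(\ref{count}),
$$
q^{-1}\sum\nolimits'\min(J_k,RW)^2\to p_*\E\min(Y,R)^2
$$
in probability. As $R\to\infty$, the right side tends to $p_*\E Y^2=\kappa$,
which is the constant in (\ref{second}). By Fatou's lemma, the upper limit of
$q^{-1}\E\sum'(J_k^2-R^2W^2)^+$ therefore tends to zero as $R\to\infty$. Since
$J^2\le\frac43(J^2-R^2W^2)$ for $J>2RW$, we obtain
\begin{equation}\label{lind}
\lim_{R\to\infty}\ \limsup\ \frac1q\,\E\sum\nolimits'J_k^2\,\mathbf 1\{J_k>RW\}=0 .
\end{equation}

{\em Step 7: the normal limit.} Let $\mathcal V$ be either $V(\tau+1)$ or
$V_1(\tau)$. Put $c_k=1$ in the first case and $c_k=\tau-t_k$ in the second.
By (\ref{count}), $K^{-1}\sum'c_k^2$ tends in probability to $\chi=1$ and to
$\chi=1/3$, respectively.

Deleting the pending mark $k$ raises $\mathcal V$ by some
$\Delta_k\in[0,J_k]$. If its recipient is not shared, then $\Delta_k=c_kJ_k$.
Put $\hat J_k=W\min(Y_k,R)$. The difference $|\Delta_k-c_k\hat J_k|$ is at
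most $J_k$ when $J_k>RW$. When $J_k\le RW$, it is at most $RW$ for a shared
recipient and at most $1$ otherwise. The Efron--Stein inequality gives
$$
\Var\Big(\mathcal V+\sum\nolimits'c_k\hat J_k\,\Big|\,\F_\tau\Big)\le
K+R^2W^2\,\E[K'\mid\F_\tau]
+\E\Big[\sum\nolimits'J_k^2\mathbf 1\{J_k>RW\}\,\Big|\,\F_\tau\Big].
$$
For fixed $R$, the first two terms are $o_P(q)$. The third is controlled by
(\ref{lind}).

The variables $c_k\hat J_k/\sqrt q$ are conditionally independent and bounded
by $R\sqrt{W/n}\to0$. The sum of their conditional variances tends in
probability to $\chi p_*\Var\min(Y,R)$. By Lindeberg's theorem, the
conditional law of their centered sum approaches the normal law with this
variance. The convergence holds in the distance $\dist$, in probability,
because the second moments converge.

Now let $R\to\infty$ and recall that $p_*\Var Y=\gamma$. The conditional law
of $(\mathcal V-\E[\mathcal V\mid\F_\tau])/\sigma$ converges in probability,
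in the distance $\dist$, to the law of $\sqrt\chi\,Z$. By
Lemma~\ref{l:balance}(c) and (\ref{second}), these distances are bounded in
$L^2$. Hence their expectations tend to zero. \qed

\noindent{\bf Optimal flow-blind performance.}

\pf{Proof of Theorem~\ref{th:main}.} Under (\ref{regime}) we have
$W=o(\sigma)$ and $\sigma=o(n)$. Put $a(s)=(P(s)-q)/\sigma$. Whenever
Proposition~\ref{p:clt} applies, it gives, by (\ref{static}),
\begin{equation}\label{cond}
\E[y(s+1)\mid\F_s]=\sigma g(a(s))+e_1(s),\qquad
\E[r(s+1)\mid\F_s]=\sigma g(-a(s))+e_2(s),
\end{equation}
where $\av{|e_1|+|e_2|}=o(\sigma)$.

(a) Here $L+Q=o(n)$. Lemma~\ref{l:smooth}, with $h$ tending to zero slowly
enough, gives $\av{|V-q|}=o(n)$. Thus (\ref{cond}) holds. For each system take
a sufficiently large $S$ and put $\bar a=\av a_S$. The function $g$ is convex,
so (\ref{compare}) and Jensen's inequality give
$$
g(\bar a)\le x+o(1),\qquad g(-\bar a)\le\ell+o(1).
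$$
Since $g(a)\ge a$, the numbers $\bar a$ are bounded. Any of their limit points
has the required property.

(b) Apply Proposition~\ref{p:policy} with $\theta=q+a\sigma$ and $\delta=1$.
It gives $\av{|P-\theta|}=O(W)=o(\sigma)$ and $\av{\xi^2}=O(q)$. Consequently
$\av{|V-q|}=o(n)$. Also $y(s+1)\le|a|\sigma+(P(s)-\theta)^++|\xi(s)|$, so
$\av{y^2}=O(q)$. Since $g$ is Lipschitz, (\ref{cond}) yields
$\av y/\sigma\to g(a)$ and $\av r/\sigma\to g(-a)$. The assertion follows from
(\ref{compare}). \qed

\pf{Proof of Theorem~\ref{th:order}.} {\em Upper bound.} Use the forecast
policy with $\theta=q$. We have $V(s+1)-q=\xi(s)+(P(s)-q)$ and
$\E\xi^+=\E\xi^-\le\frac12(\E\xi^2)^{1/2}$. Up to errors that vanish as
$\Lambda\to\infty$, Proposition~\ref{p:policy} gives
$$
\av{(V-q)^+}\le\tfrac12\sqrt{\kappa q},\qquad
\av{((V-q)^+)^2}\le\kappa q,\qquad
\av{(q-V)^+}\le\kappa W+\tfrac12\sqrt{\kappa q}.
$$
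For the static link these are bounds on $\av y$, $\av{y^2}$ and $\av r$. For
the integrating link, $r\le(q-V)^+$ and
$$
y(s)\le e^{-s}y(0)+\int_0^se^{u-s}(V(u)-q)^+\,du ,
$$
so the same bounds hold by Jensen's inequality. It remains to apply
(\ref{compare}).

{\em Lower bound.} If it fails, there is a sequence of systems and flow-blind
policies with $W\to\infty$ and $L+Q=o(W+\sqrt q)$. After passing to a
subsequence, either $W/n$ is bounded away from zero or $W/n\to0$.

In the first case, $\sqrt q=O(W)$, and $h=\min\{1,\kappa W/(16n)\}$ is bounded
away from zero. Lemma~\ref{l:smooth} gives $L+Q\ge h\kappa W/96$, a
contradiction.

In the second case, (\ref{regime}) holds and $L+Q=o(\sqrt q)$.
Lemma~\ref{l:smooth} again gives $\av{|V-q|}=o(n)$. Apply
Proposition~\ref{p:clt} to $\tilde\xi$. Since $\E|a+Z|\ge\E|Z|$ for every real
$a$, we obtain
$$
6(L+Q)\ge\av{|V_1-q|}\ge(1-o(1))\,\frac{\sigma}{\sqrt3}\,\E|Z| .
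$$
This is also a contradiction. \qed

\end{document}
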